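# Near-exact flow sparsifiers for generalized and undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to replace a network carrying $k$ commodities by one whose size does not depend on the original number of nodes, while preserving the maximum concurrent flow of every demand vector to within a factor $1+\epsilon$. Let $Q=(k/\epsilon)^{O(k)}$, and assume that each commodity can send some flow.

Every undirected network without gains has an undirected sparsifier of this kind with $2^Q$ nodes. This answers a question of Andoni, Gupta, and Krauthgamer. Every directed network with gain factors, flow-generating cycles allowed, has a sparsifier of size $(2\Lambda)^Q$, where $\Lambda$ measures the spread of capacities, path gains, and flow values at the terminals. In general $\Omega(\Lambda)$ nodes are necessary. If the $2k$ terminals are distinct, size $2^Q$ suffices provided that the sparsifier may have gain factors, and these can be needed even when the input has none. The main tool is a fractional version of node contraction.

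## 1. Introduction

In a generalized network each arc $e$ has a capacity $u(e)$ and a gain factor $\gamma(e)>0$ that multiplies the flow crossing it. We a given $k$ commodities, each with a source $s_j$ of unlimited supply and a sink $t_j\ne s_j$. Sources and sinks are called *terminals*, and several commodities may share one. The *demand region* $\mathcal R(G)\subseteq\mathbf R^k_{\ge0}$ is the set of vectors $d$ for which $d_j$ units of each commodity $j$ can be delivered simultaneously. We consider the following problems.

**Generalized maximum concurrent flow:** *For a demand vector $d$, find the largest $\lambda$ with $\lambda d\in\mathcal R(G)$.*

**Flow sparsification:** *For an error parameter $0<\epsilon\le1/2$, find a small network $H$ on the same terminals with $\mathcal R(G)\subseteq\mathcal R(H)\subseteq(1+\epsilon)\mathcal R(G)$.*

We call such an $H$ an *$\epsilon$-sparsifier*. Its other nodes need not come from $G$. An approximation scheme handles one demand vector at a time. A sparsifier handles all of them at once, and is again a network, to which any flow algorithm applies.

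We call a network *lossy* if all gains are at most one, and *traditional* if all gains equal one. Undirected networks are always traditional in this paper. The *size* of a network is its number of nodes plus its number of arcs. We write $\zeta_j$ for the maximum flow value of commodity $j$ alone, and assume throughout that $\zeta_j>0$. The symbol $Q$ stands for $(k/\epsilon)^{O(k)}$.

One bound involves a further parameter. Let $U$ be the sum of $u(e)$ over arcs leaving terminals plus the sum of $\gamma(e)u(e)$ over arcs entering terminals. Let $\Gamma\ge1$ be the largest gain of a simple path between terminals, the empty path included. The *spread* of the network is
$$\Lambda=U\Gamma/\min_j\zeta_j .$$
For lossy networks $\Gamma=1$.

### 1.1. Previous work

Oldham [16] and Fleischer and Wayne [7] gave approximation schemes for generalized concurrent flow, building on the packing framework of Garg and Könemann [8]. Fleischer and Wayne matched the bounds then known for traditional networks in the lossy case. They treat the flow problem as an instance of a more general $k$-commodity packing problem. Faster algorithms for a single commodity followed [5, 12]. These results concern the time needed for one instance, and we know of no earlier flow sparsifiers for networks with gains.

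For one traditional commodity and $\tau$ terminals, Hagerup et al. [11] preserve all terminal flows exactly with $2^{2^\tau}$ nodes. They merge nodes that lie on the same side of every cut in a fixed family of minimum terminal cuts.

For multicommodity flow in undirected networks, Leighton and Moitra [14] obtained approximation factor $O(\log\tau/\log\log\tau)$ using only the terminals as nodes; see also [2, 6, 15]. Without extra nodes the factor must grow with $\tau$ [14, 15]. Chuzhoy [4] obtained a constant factor with $C^{O(\log\log C)}$ nodes, where capacities are at least one and $C$ is the total capacity at the terminals.

Andoni, Gupta, and Krauthgamer [1] constructed $\epsilon$-sparsifiers for quasi-bipartite networks. For arbitrary undirected networks they gave a data structure of size depending only on $\tau$ and $\epsilon$. They asked for a *network* of such size, and proposed to obtain it by discretizing the demands and merging nodes with similar dual values. Chen and Tan [3] showed that merging nodes succeeds for five terminals but can fail for six. To our knowledge the question has remained open for unrestricted sparsifiers.

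### 1.2. Our contributions

Figure 1 summarizes our results. Each of our sparsifiers is computed deterministically, in time polynomial in the input length and the stated size bound.

| Input | Sparsifier | Size | Lower bound |
|---|---|---|---|
| Undirected | Undirected | $2^Q$ (Theorem 2) | |
| Generalized | Generalized | $(2\Lambda)^Q$ (Theorem 1) | $\Omega(\Lambda)$ nodes for $k=4$ (Theorem 4) |
| Generalized, distinct terminals | Acyclic and lossy | $2^Q$ (Theorem 3) | $2^{\Omega(k)}$ bits (Corollary 1) |
| Traditional directed, distinct terminals | Traditional | $(2\Lambda)^Q$ (Theorem 1) | $\Omega(\Lambda)$ nodes for $k=2$ (Theorem 4) |

**Fig. 1.** Bounds for $\epsilon$-sparsifiers. Here $Q=(k/\epsilon)^{O(k)}$ and $\Lambda$ is the spread. The lower bounds hold for every $\epsilon\le1/3$.

Taking all pairs of terminals as commodities, the first row answers the question of [1] with an explicit bound. The second row shows that a directed network of bounded spread has a sparsifier of bounded size, however complicated its interior. For fixed $k$ and $\epsilon$, polynomial dependence on the spread is both sufficient and necessary.

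Both constructions avoid the obstruction of [3] by splitting nodes before merging them. Dual potentials place each node at a point of a cube, and we distribute the node over nearby grid points. Each arc becomes a small network that carries one distribution to the other. Flow conservation survives automatically. Our main lemma shows that the dual cost nearly survives as well.

Labeling nodes by a family of dual solutions comes from [1, 11]. The link between sparsifiers and extension of Lipschitz functions appears in [2, 15], and distribution-valued maps are used for such extensions by Lee and Naor [13]. Our lemma is proved by smoothing and then discretizing a Lipschitz function. For unit gains and a single norm, it is a quantitative relative of the metric approximation property of Lipschitz-free spaces, due to Godefroy and Kalton [9].

The third row rests on a different fact: *every* down-closed convex body is, up to a factor $1+\epsilon$, the demand region of a lossy network. Thus, as far as approximate demand regions are concerned, the $k$-commodity packing problem of [7] is no more general than generalized concurrent flow. The last two rows together show that gain factors can be indispensable for compressing a network that has none.

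Our upper bounds are doubly exponential in $k$, and we do not determine the best dependence on $k$. Our sparsifiers preserve demand regions; we make no claim about arc costs or the amounts drawn from the sources.

## 2. Preliminaries

### 2.1. Generalized flows

We allow loops and parallel arcs. For $f:E\to\mathbf R_{\ge0}$, the *excess* at node $v$ is
$$\mathrm{ex}_f(v)=\sum_{e\text{ entering }v}\gamma(e)f(e)-\sum_{e\text{ leaving }v}f(e).$$
A *routing* of $d$ consists of $f_1,\dots,f_k\ge0$ with $\sum_jf_j\le u$, such that $f_j$ has excess at least $d_j$ at $t_j$ and nonnegative excess at every node except $s_j$. In an undirected network, the two directions of an edge share its capacity.

We use the generalized flow decomposition theorem (see [10]). It writes any $f\ge0$ as a sum of nonnegative flows of three kinds:

- flows along simple paths from a node of negative excess to a node of positive excess;
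- flows from a flow-generating cycle (one of gain above one) to a node of positive excess, which have zero excess elsewhere;
- flows that have no positive excess, and have negative excess only where $f$ does.

In particular, permitting excess at intermediate nodes does not change $\mathcal R(G)$.

The region $\mathcal R(G)$ is a polytope. It is *down-closed*: if it contains $d$, it contains every $d'$ with $0\le d'\le d$. It scales with the capacities. Hence it suffices to construct $H$ whose region is within a factor $1+O(\epsilon)$ of $\mathcal R(G)$ in both directions, and we may assume that $1/\epsilon$ is an integer.

We write $\|\cdot\|$ for the maximum norm and $x^+$ for $\max\{x,0\}$.

### 2.2. Certificates of infeasibility

For a function $\pi$ on the nodes and an arc $e=(v,w)$, put $\partial\pi(e)=\gamma(e)\pi(w)-\pi(v)$. Then
$$\sum_ef(e)\,\partial\pi(e)=\sum_v\mathrm{ex}_f(v)\,\pi(v).\tag{1}$$
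By Farkas' lemma, $d\notin\mathcal R(G)$ if and only if there are potentials $\pi_1,\dots,\pi_k\ge0$ with $\pi_j(s_j)=0$ and
$$\sum_eu(e)\max_j\partial\pi_j(e)^+<\sum_jd_j\pi_j(t_j).\tag{2}$$
We call these potentials a *certificate*, and the left side its *cost*. In an undirected network, $d\notin\mathcal R(G)$ if and only if there are edge lengths $l\ge0$ with
$$\sum_eu(e)l(e)<\sum_jd_j\,\mathrm{dist}_l(s_j,t_j).\tag{3}$$

### 2.3. Test demands

As in [1], finitely many demands suffice. Let $\mathcal R\subseteq\mathbf R^k_{\ge0}$ be compact, convex, and down-closed, with $\zeta_j:=\max\{d_j:d\in\mathcal R\}>0$ for all $j$. A *test demand* is a vector $d$ in which each $d_j$ is a multiple of $\epsilon\zeta_j/k$ between $0$ and $2\zeta_j$. There are $N=(2k/\epsilon+1)^k$ of them. Those in $\mathcal R$ are called *feasible*.

**Lemma 1.** *Let $\mathcal R'$ be convex and down-closed. Suppose that $d\in\mathcal R'$ for every feasible test demand $d$, and $(1+\epsilon)d\notin\mathcal R'$ for every infeasible one. Then $\mathcal R\subseteq(1+\epsilon)\mathcal R'$ and $\mathcal R'\subseteq(1+\epsilon)^2\mathcal R$.*

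*Proof.* By convexity, $\sigma=(\zeta_j/k)_j$ is a feasible test demand. Any $d\in2\mathcal R$ rounds down to a test demand $d'$ with $d'\le d\le d'+\epsilon\sigma$. If $d\in\mathcal R$, then $d'$ and $\sigma$ lie in $\mathcal R'$, so $d\in(1+\epsilon)\mathcal R'$.

If the second inclusion fails, scaling gives $d\in2\mathcal R\setminus(1+\epsilon)\mathcal R$ with $(1+\epsilon)d\in\mathcal R'$. Then $d'$ is infeasible and $(1+\epsilon)d'\in\mathcal R'$, a contradiction. □

## 3. Fractional contraction

In this section we describe how to move a single arc onto a grid. Regard its endpoints as vectors $x,y\in[0,1]^D$ of potentials. By (2), an arc of gain $\gamma$ costs $c(\gamma y-x)$ per unit of capacity, where $c$ takes the largest positive part among certain coordinates. More generally, a *charge* is a maximum of finitely many linear functions on $\mathbf R^D$ that satisfies $c(x)\le\|x\|$.

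Rounding the endpoints to a randomly shifted grid does not preserve charges. A very short diagonal arc occasionally becomes a grid step in one coordinate, and occasionally a step in another. We then pay the sum of its coordinates rather than their maximum. We keep the distributions that random rounding gives to the nodes, but choose the arcs between them afresh.

Fix $0<\eta\le1$, and put $\omega=\eta/3$ and $\delta=\eta^2/(18D)$. Let $Z=\delta\mathbf Z^D\cap[0,2)^D$, so that
$$|Z|\le(37D/\eta^2)^D.\tag{4}$$
Let $[x]$ denote $x$ with each coordinate rounded down to a multiple of $\delta$, and let $\xi$ be uniform on $[0,\omega]^D$. For $x\in[0,1]^D$, define $\mu_x\in\mathbf R^Z$ to be the distribution of $[x+\xi]$. Every $z$ in its support satisfies $\|z-x\|\le\eta$.

**Lemma 2.** *Let $x,y\in[0,1]^D$, let $\gamma>0$, and let $c_1,\dots,c_m$ be charges. There is a generalized network $W$ on $Z$, with at most $|Z|^2$ arcs, that has the following properties.*

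*(a) The flow saturating all arcs of $W$ has excess vector $\gamma\mu_y-\mu_x$.*

*(b) For every $i$,*
$$\sum_{a=(z,z')\in W}u(a)\,c_i(\gamma(a)z'-z)\le c_i(\gamma y-x)+\eta\big(\|\gamma y-x\|+|\gamma-1|\big).$$

*(c) $W$ is lossy if $\gamma\le1$, and traditional if $\gamma=1$.*

*Proof.* Define a cone $C\subseteq\mathbf R^2_{\ge0}$ of pairs $(p,q)$. It is given by $q=p$ if $\gamma=1$, by $q\le p$ if $\gamma<1$, and by no further constraint if $\gamma>1$. The set $B=\{\beta:(1,\beta)\in C\}$ contains $1$ and $\gamma$, and is closed under multiplication.

For each ordered pair $z,z'\in Z$ we choose a *transfer* $(p,q)\in C$. It removes $p$ units from $z$, adds $q$ units to $z'$, and has $i$th cost $c_i(qz'-pz)$. Each nonzero transfer is realized, with the same excesses and costs, by saturating one arc:

- If $p,q>0$, use an arc $(z,z')$ of capacity $p$ and gain $q/p$.
- If $q=0$, use a loop at $z$ of capacity $2p$ and gain $1/2$.
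- If $p=0$, use a loop at $z'$ of capacity $q$ and gain $2$.

The choice of $C$ then ensures (c).

Consider all pairs $(b,r)\in\mathbf R^Z\times\mathbf R^m$ for which some choice of transfers has excess vector $b$ and total $i$th cost at most $r_i$ for each $i$. They form a polyhedral cone. Suppose that the pair required by (a) and (b) lies outside it. Separation gives $\psi:Z\to\mathbf R$ and multipliers $\lambda_i\ge0$ with the following two properties. Writing $c=\sum_i\lambda_ic_i$, $L=\sum_i\lambda_i$, and $\Psi(x)=\mathbf E\,\psi([x+\xi])$, we have
$$\beta\psi(z')-\psi(z)\le c(\beta z'-z)\qquad(z,z'\in Z,\ \beta\in B)\tag{5}$$
and
$$\gamma\Psi(y)-\Psi(x)>c(\gamma y-x)+L\eta\big(\|\gamma y-x\|+|\gamma-1|\big).\tag{6}$$
The function $c$ is subadditive and positively homogeneous, and $c\le L\|\cdot\|$. We show that (5) contradicts (6).

First extend $\psi$ to $\mathbf R^D$, in the manner of McShane's formula, by
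$$\phi(v)=\sup_{z\in Z,\ \beta\in B}\big(\beta\psi(z)-c(\beta z-v)\big).$$
By (5), $\phi=\psi$ on $Z$. For $\beta,\beta'\in B$ with $\beta'>0$, subadditivity gives
$$\beta'\big(\beta\psi(z)-c(\beta z-w)\big)\le\beta'\beta\psi(z)-c(\beta'\beta z-v)+c(\beta'w-v).$$
Since $\beta'\beta\in B$, taking suprema yields
$$\beta'\phi(w)\le\phi(v)+c(\beta'w-v)\qquad(v,w\in\mathbf R^D).\tag{7}$$
The case $\beta'=1$ shows that $\phi$ is finite and $L$-Lipschitz. Therefore $g(v)=\psi([v])-\phi(v)$ satisfies $|g|\le L\delta$ on $[0,2)^D$.

Now write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1(x)=\mathbf E\,\phi(x+\xi)$ and $\Psi_2(x)=\mathbf E\,g(x+\xi)$. Applying (7) to $x+\xi$ and $y+\xi$ gives
$$\gamma\Psi_1(y)-\Psi_1(x)\le\mathbf E\,c\big(\gamma y-x+(\gamma-1)\xi\big)\le c(\gamma y-x)+L\omega|\gamma-1|.$$
The total variation distance between $x+\xi$ and $y+\xi$ is at most $D\|y-x\|/\omega$. Hence
$$\gamma\Psi_2(y)-\Psi_2(x)\le L\delta|\gamma-1|+\frac{2L\delta D}{\omega}\|y-x\|=L\delta|\gamma-1|+\frac{L\eta}{3}\|y-x\|.$$
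Finally, $\|y-x\|\le\|\gamma y-x\|+|\gamma-1|$ and $\omega+\delta+\eta/3\le\eta$. Adding the two estimates contradicts (6). □

The transfers, and hence $W$, can be found by linear programming. In the undirected case we need the following consequence.

**Lemma 3.** *For $x,y\in[0,1]^D$ there are jointly distributed random points $X\sim\mu_x$ and $Y\sim\mu_y$ with $\mathbf E\|Y-X\|\le(1+\eta)\|y-x\|$.*

*Proof.* Apply Lemma 2 with $\gamma=1$ and the single charge $\|\cdot\|$, and decompose the saturating flow into paths and cycles. Move mass directly between the ends of each path, and leave the remaining mass in place. By the triangle inequality this does not increase the cost. □

## 4. Generalized networks

We now apply Lemma 2 to every arc of a generalized network $G$. The error in that lemma counts decreases of potential as well as increases, whereas (2) pays only for increases. In Sect. 4.1 we bound both. In Sect. 4.2 we assemble the sparsifier.

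### 4.1. Potentials of bounded variation

**Lemma 4.** *Every $d\notin\mathcal R(G)$ has a certificate with $\sum_jd_j\pi_j(t_j)=1$ such that $\pi_j\le\Gamma/\zeta_j$ at all terminals. If $G$ is lossy, this bound holds at all nodes.*

*Proof.* Scale any certificate so that $\sum_jd_j\pi_j(t_j)=1$, and put $l(e)=\max_j\partial\pi_j(e)^+$. Applying (1) to a maximum flow of commodity $j$ gives $\zeta_j\pi_j(t_j)\le\sum_eu(e)l(e)<1$.

Replace $\pi_j$ by a minimizer of $\sum_v\pi_j(v)$ subject to $\pi_j\ge0$ and $\partial\pi_j\le l$, keeping its values at $s_j$ and $t_j$. The result is still a certificate. Call $e$ *tight* if $\partial\pi_j(e)=l(e)$.

Suppose that $\pi_j(v)>0$, and let $S$ be the set of nodes reachable from $v$ by tight arcs. If $t_j\notin S$, multiply $\pi_j$ on $S$ by a factor slightly below one. The constraints on arcs within $S$ still hold because $l\ge0$. Arcs entering $S$ do not lose slack, and arcs leaving $S$ were not tight. This contradicts minimality.

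So a simple tight path leads from $v$ to $t_j$. Since $\partial\pi_j\ge0$ along it, $\pi_j(v)$ is at most $\pi_j(t_j)$ times the gain of the path. □

Choose such a certificate $(\pi_{d,j})_j$ for each infeasible test demand $d$. Collect all the potentials into a vector $\pi(v)\in\mathbf R^D_{\ge0}$, where $D\le kN$.

Let $P$ be the larger of $1/\min_j\zeta_j$ and the largest potential at a terminal. Multiply all capacities and demands by $P$, and divide all potentials by $P$; we undo this scaling at the end. Now $1\le U\le\Lambda$, and each certificate still has cost less than one. Moreover $\|\pi(v)\|\le1$ at terminals, and at all nodes if $G$ is lossy.

Next we discard unused capacity. Fix a routing of each feasible test demand $d$, and let $f^d$ be the sum of its $k$ flows. Put $\bar u(e)=\max_df^d(e)\le u(e)$, and delete the arcs with $\bar u(e)=0$.

**Lemma 5.** *Let $\chi\ge0$ be a function on the nodes. Suppose that $\chi\le M$ at the terminals and $\sum_e\bar u(e)\,\partial\chi(e)^+\le M$. Then $\sum_e\bar u(e)|\partial\chi(e)|\le3NMU$.*

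*Proof.* The flow $f^d$ has negative excess only at terminals, of total magnitude at most $U$. So (1) gives $\sum_ef^d(e)\,\partial\chi(e)\ge-MU$. Since $|x|=2x^+-x$, we get $\sum_ef^d(e)|\partial\chi(e)|\le2M+MU\le3MU$. Now use $\bar u\le\sum_df^d$. □

To bring all potentials into the unit cube, we change the unit of flow at each node $v$ by a label $\rho(v)$. If $G$ is lossy, take $\rho\equiv1$. Otherwise, let $\rho(v)$ be the sum of the coordinates of $\pi(v)$ plus a constant $\nu$, where $0<\nu\le1$ and $\nu\sum_e\gamma(e)\bar u(e)\le1$.

In either case $x(v)=\pi(v)/\rho(v)$ lies in $[0,1]^D$. Lemma 5 applies to each coordinate of $\pi$ with $M=1$, and to $\rho$ with $M=D+1$. Thus
$$\sum_e\bar u(e)\big(\|\partial\pi(e)\|+|\partial\rho(e)|\big)\le9NDU.\tag{8}$$

### 4.2. The sparsifier

Set $\eta=\epsilon/(17NDU)$, and abbreviate $\mu_{x(v)}$ to $\mu_v$. For each infeasible test demand $d$, define the charge $c_d(y)=\max_jy_{d,j}^+$. The nodes of $H$ are the terminals and the points of $Z$. There are two kinds of arcs.

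- For each arc $e=(v,w)$ of $G$, put $\hat\gamma(e)=\gamma(e)\rho(w)/\rho(v)$. Apply Lemma 2 to $x(v)$, $x(w)$, $\hat\gamma(e)$, and all the charges $c_d$. Multiply the capacities of the resulting network by $\bar u(e)\rho(v)$, call it $W_e$, and add it to $H$.
- For each terminal $t$ and each $z$ in the support of $\mu_t$, add an arc $(t,z)$ with gain $\rho(t)$ and capacity $U\mu_t(z)$. Also add an arc $(z,t)$ with gain $1/\rho(t)$ and capacity $U\rho(t)\mu_t(z)$.

**Lemma 6.** *Every feasible test demand $d$ lies in $\mathcal R(H)$.*

*Proof.* Let $(f_j)$ be the fixed routing of $d$. Let commodity $j$ use the fraction $f_j(e)/\bar u(e)$ of every arc of $W_e$. These fractions sum to at most one. By Lemma 2(a), the resulting excess vector on $Z$ is
$$\sum_{e=(v,w)}f_j(e)\big(\gamma(e)\rho(w)\mu_w-\rho(v)\mu_v\big)=\sum_v\mathrm{ex}_{f_j}(v)\,\rho(v)\mu_v.\tag{9}$$
Only the term of $s_j$ can be negative. We cancel it by sending $(-\mathrm{ex}_{f_j}(s_j))^+\mu_{s_j}(z)$ on each arc $(s_j,z)$. The term of $t_j$ allows us to send $d_j\rho(t_j)\mu_{t_j}(z)$ on each arc $(z,t_j)$, which delivers $d_j$ in total. The terminal arcs have enough capacity, since at most $U$ units leave or enter any terminal of $G$. □

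**Lemma 7.** *If $d$ is an infeasible test demand, then $(1+\epsilon)d\notin\mathcal R(H)$.*

*Proof.* Give commodity $j$ the potential $z_{d,j}$ at each $z\in Z$, and $\pi_{d,j}(t)$ at each terminal $t$. For $e=(v,w)$ we have
$$\rho(v)\big(\hat\gamma(e)x(w)-x(v)\big)=\partial\pi(e),\qquad\rho(v)\big(\hat\gamma(e)-1\big)=\partial\rho(e).$$
By Lemma 2(b) and (8), the networks $W_e$ together cost at most
$$\sum_e\bar u(e)\,c_d(\partial\pi(e))+9NDU\eta<1+9NDU\eta.$$
The support of $\mu_t$ lies within $\eta$ of $x(t)$, so the arcs at terminal $t$ cost at most $2U\rho(t)\eta\le4DU\eta$. There are at most $2k\le2N$ terminals. The total cost is therefore less than $1+17NDU\eta=1+\epsilon$. This is (2) for the demand $(1+\epsilon)d$. □

It remains to reduce the number of arcs. Consider multiplying the capacities and flows of each $W_e$ by a number $\lambda_e\ge0$. We require that the excess vectors (9), and the total cost of the $W_e$ under each certificate of Lemma 7, remain unchanged. This is a system of at most $kN|Z|+N$ linear equations, and $\lambda\equiv1$ solves it. A basic nonnegative solution retains at most that many of the $W_e$. Lemmas 6 and 7 continue to hold for it.

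The resulting network has size $O(kN|Z|^3)$. By (4), this is $(kN\Lambda/\epsilon)^{O(kN)}$. If $G$ is lossy, then $\rho\equiv1$ and $\hat\gamma=\gamma$, so Lemma 2(c) controls all gains of $H$. Lemma 1 now gives the following theorem.

**Theorem 1.** *Every generalized network with $k$ commodities and spread $\Lambda$ has an $\epsilon$-sparsifier of size $(2\Lambda)^{(k/\epsilon)^{O(k)}}$. The sparsifier is lossy if the input is lossy, and traditional if the input is traditional.*

## 5. Undirected networks

For undirected networks we remove the dependence on the spread. In Sect. 5.1 we split each dual solution into parts, each serving distances of comparable magnitude. In Sect. 5.2 we round these parts independently. We assume that $G$ is connected, since components can be treated separately.

### 5.1. Separating the distance scales

Put $\theta=\epsilon/(20k)$. Fix lengths $l\ge0$, and let $w_j=\mathrm{dist}_l(s_j,t_j)$. Sort the commodities with $w_j>0$ by this value. Break the list between consecutive values $w<w'$ whenever $w<\theta w'$, and call the pieces *bands*.

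Let $a_J$ and $b_J$ be the smallest and largest values in band $J$. Then $b_J\le\theta^{1-k}a_J$, and the intervals $[\theta a_J,b_J]$ are pairwise disjoint.

View each edge $e$ as a segment of length $l(e)$, and let $r(p)$ be the distance from a point $p$ to the nearest terminal. Let $l_J(e)$ be the length of the part of $e$ on which $r\in[\theta a_J,b_J]$. By disjointness,
$$\sum_Jl_J\le l.\tag{10}$$

**Lemma 8.** *If $j\in J$, then $\mathrm{dist}_{l_J}(s_j,t_j)\ge(1-4k\theta)w_j$.*

*Proof.* Consider a path from $s_j$ to $t_j$. The function $r$ vanishes at $s_j$ and is 1-Lipschitz. If $r$ exceeds $b_J$ somewhere on the path, then the $l_J$-length of the path is at least $b_J-\theta a_J\ge(1-\theta)w_j$.

Otherwise, all of the path that $l_J$ does not count lies in the closed balls of radius $\theta a_J$ around the terminals. Follow the path. On meeting a ball not yet used, go through its center to the last point of the path in that ball, and continue from there. This makes at most $2k$ detours, each of $l$-length at most $2\theta a_J$. The portions that we keep are fully counted by $l_J$. So $w_j$ exceeds the $l_J$-length of the path by at most $4k\theta a_J\le4k\theta w_j$. □

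Define $x^J(v)\in[0,1]^J$ by $x^J_j(v)=\min\{1,\mathrm{dist}_{l_J}(s_j,v)/b_J\}$. For each edge $e=\{v,w\}$ and each $j\in J$,
$$b_J\|x^J(w)-x^J(v)\|\le l_J(e),\qquad x^J_j(s_j)=0,\qquad b_Jx^J_j(t_j)\ge(1-4k\theta)w_j.\tag{11}$$

### 5.2. The sparsifier

For each infeasible test demand, choose lengths satisfying (3) and form their bands. Bands of different demands are regarded as different. For each band $J$, take the grid $Z_J$ of Sect. 3 with dimension $|J|$ and $\eta=\theta^k$. Let $\mathcal Z=\prod_JZ_J$. Give each node $v$ of $G$ the product distribution $\mu_v=\bigotimes_J\mu_{x^J(v)}$ on $\mathcal Z$.

Orient the edges of $G$ arbitrarily. For $e=(v,w)$, apply Lemma 3 independently in every band. This gives a distribution $\kappa_e$ on $\mathcal Z\times\mathcal Z$ with marginals $\mu_v$ and $\mu_w$.

The undirected network $H$ has the terminals and the points of $\mathcal Z$ as nodes. Distinct points $z,z'$ are joined by an edge of capacity
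$$\sum_eu(e)\big(\kappa_e(z,z')+\kappa_e(z',z)\big).$$
Each terminal $t$ is joined to every point in the support of $\mu_t$ by an edge of capacity $\sum_j\zeta_j$.

**Theorem 2.** *Every undirected network with $k$ commodities has an undirected $\epsilon$-sparsifier of size $2^{(k/\epsilon)^{O(k)}}$. In particular, with $\tau$ terminals, size $2^{(\tau/\epsilon)^{O(\tau^2)}}$ suffices for all pairs of terminals.*

*Proof.* There are at most $kN$ bands, and each has $|Z_J|\le(k/\epsilon)^{O(k^2)}$ by (4). This gives the size bound.

Take a routing of $d$ in $G$, with $f_j(e)$ signed according to the orientation. We may assume that commodity $j$ has value exactly $d_j$ and is conserved at all other nodes. For each $e$, send $f_j(e)\kappa_e(z,z')$ from $z$ to $z'$. This respects the capacities and creates the excess vector $d_j(\mu_{t_j}-\mu_{s_j})$. The terminal edges complete it to a routing of $d$. Thus $\mathcal R(G)\subseteq\mathcal R(H)$.

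Now let $d$ be an infeasible test demand with lengths $l$. Give the terminal edges of $H$ length zero. Give the edge $\{z,z'\}$ length $\sum_Jb_J\|z'^J-z^J\|$, where the sum is over the bands of $d$ only. By Lemma 3, (10), and (11), the capacity-weighted total length is at most $(1+\eta)\sum_eu(e)l(e)$.

Let $j$ belong to a band $J$ of $d$. Assign the value $b_Jz^J_j$ to each point $z$, and $b_Jx^J_j(t)$ to each terminal $t$. Along an edge between points, this value changes by at most the length of the edge. Along a terminal edge it changes by at most $\eta b_J\le\theta w_j$. A simple path has at most $4k$ terminal edges. By (11), the distance from $s_j$ to $t_j$ in $H$ is therefore at least $(1-8k\theta)w_j$. This also holds trivially when $w_j=0$.

Since $1+\eta\le(1+\epsilon)(1-8k\theta)$, these lengths satisfy (3) in $H$ for the demand $(1+\epsilon)d$. Lemma 1 completes the proof. □

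## 6. Networks with distinct terminals

In this section the $2k$ terminals are distinct, and we build a lossy network directly from the desired region. Each inequality describing the region becomes a bottleneck through which all commodities pass. The difficulty is to make each commodity leave a bottleneck by its own exit. We give the commodities flows of very different magnitudes, and make the exits of larger flows lossier. A large flow then does not fit through the exits of a smaller one, and a small flow cannot afford the exits of a larger one.

### 6.1. The construction

Let $\mathcal R$ be any region as in Sect. 2.3. Assume for now that all $\zeta_j=1$. Separate each infeasible test demand from $\mathcal R$ by an inequality $\sum_j\alpha_{ij}d_j\le1$. We may take $\alpha_{ij}\ge0$ because $\mathcal R$ is down-closed, and then $\alpha_{ij}\le1$. Repeat inequalities if necessary, so that there are exactly $N$. By Lemma 1, the polytope $\mathcal P\subseteq\mathbf R^k_{\ge0}$ that they define satisfies $\mathcal R\subseteq\mathcal P\subseteq(1+\epsilon)^2\mathcal R$.

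Put $\theta=\epsilon/k$ and $K=(Nk+1)/\theta$. Let $A_{ij}=K^{j(N+2-i)}$ for $1\le i\le N+1$. For $i\le N$ define
$$m_{ij}=\left\lceil\frac{A_{ij}}{\alpha_{ij}+\theta}\right\rceil,\qquad a_{ij}=\frac{A_{ij}}{m_{ij}},\qquad n_i=\prod_jm_{ij}.$$
Since $(\alpha_{ij}+\theta)/A_{ij}\le2/K\le\epsilon$, we have
$$\alpha_{ij}/(1+\epsilon)\le a_{ij}\le\alpha_{ij}+\theta.\tag{12}$$

The network $H$ has *hubs* $v_{ij}$ for $1\le i\le N+1$ and $1\le j\le k$, where $v_{1j}=s_j$. Its remaining parts are as follows.

- For each $i\le N$ there is a *rail*: a directed path of $2n_i-1$ arcs, each with unit capacity and unit gain. Its $n_i$ odd-numbered arcs are called *links*.
- For each $j$, divide the links of rail $i$ into $m_{ij}$ consecutive blocks of equal length. Each block has an entry arc of gain $1$ from $v_{ij}$ to the tail of its first link. It has an exit arc of gain $K^{-j}$ from the head of its last link to $v_{i+1,j}$. Both have capacity $a_{ij}$.
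- For each $j$ there is a final arc $(v_{N+1,j},t_j)$ with capacity $A_{N+1,j}$ and gain $1/A_{N+1,j}$.

This network is acyclic and lossy, and has size $K^{O(k^2N)}$. At most $A_{ij}$ units can enter or leave $v_{ij}$. A path from $v_{ij}$ to $t_j$ that uses only hubs of index $j$ has gain $1/A_{ij}$.

### 6.2. Approximation guarantee

**Theorem 3.** *Let $\mathcal R\subseteq\mathbf R^k_{\ge0}$ be compact, convex, and down-closed, with nonempty interior. There is an acyclic lossy network $H$, with $2k$ distinct terminals and size $2^{(k/\epsilon)^{O(k)}}$, such that $\mathcal R\subseteq\mathcal R(H)\subseteq(1+\epsilon)\mathcal R$. In particular, every generalized network with distinct terminals has an acyclic lossy $\epsilon$-sparsifier of this size.*

*Proof.* Let $d\in\mathcal R$. Send $d_ja_{ij}$ units of commodity $j$ through each of its blocks on rail $i$. This conserves flow at the hubs and delivers $d_j$. Since $d_j\le1$, only rail arcs can be overloaded. By (12), their load is at most $\sum_ja_{ij}d_j\le1+\epsilon$. Hence $\mathcal R\subseteq(1+\epsilon)\mathcal R(H)$.

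Conversely, take a routing of $d$ in $H$ and decompose it into paths. A path from $s_j$ to $t_j$ visits one hub $v_{i,j_i}$ for each $i$. Call it *faithful* if every $j_i$ equals $j$. There are two kinds of unfaithful paths.

First consider the paths with some $j_i<j$. Group them by their last hub of this kind, which gives at most $Nk$ groups. At most $A_{i,j_i}\le A_{ij}/K$ units reach that hub, and the rest of the path has gain at most $1/A_{ij}$. So each group delivers at most $1/K$.

Every other unfaithful path has all $j_i\ge j$, with at least one strict inequality. Its gain is at most $1/(KA_{1j})$. Since at most $A_{1j}$ units leave $s_j$, these paths deliver at most $1/K$ together.

The faithful paths therefore deliver an amount $d'_j\ge d_j-(Nk+1)/K=d_j-\theta$. They bring $d'_jA_{ij}$ units to rail $i$, and each unit crosses at least $n_i/m_{ij}$ links. Summing the capacity constraints of the links gives $\sum_ja_{ij}d'_j\le1$. By (12), $d'\in(1+\epsilon)\mathcal P\subseteq(1+\epsilon)^3\mathcal R$. Since $(\theta,\dots,\theta)\in\epsilon\mathcal R$, we conclude that $d\in(1+O(\epsilon))\mathcal R$.

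For general $\zeta_j$, first build the network for the region with coordinate $j$ divided by $\zeta_j$. Then multiply all capacities by $\zeta^*=\max_j\zeta_j$, and the gain of the $j$th final arc by $\zeta_j/\zeta^*$. Rescaling as in Sect. 2.1 finishes the proof. □

When $\mathcal R=\mathcal R(G)$, the certificates (2) supply the separating inequalities. The theorem also limits every other way of compressing a lossy network.

**Corollary 1.** *Any encoding of acyclic lossy networks with $k$ commodities and distinct terminals that determines all maximum concurrent flow values within a factor $4/3$ uses $2^{\Omega(k)}$ bits in the worst case.*

*Proof.* We may assume that $k$ is even. A standard random choice gives a family $\mathcal S$ of $2^{\Omega(k)}$ subsets of $\{1,\dots,k\}$, each of size $k/2$, with pairwise intersections of size at most $k/3$. For each $\mathcal F\subseteq\mathcal S$, apply Theorem 3 with $\epsilon=1/10$ to the region
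$$\Big\{d\in[0,1]^k:\ \sum_{j\in S}d_j\le k/3\ \text{ for all }S\in\mathcal F\Big\}.$$
The indicator vector of $S\in\mathcal S$ has concurrent flow value at least $1$ if $S\notin\mathcal F$, and at most $11/15<3/4$ if $S\in\mathcal F$. An estimate between the true value and $4/3$ times that value distinguishes these cases. So the encoding determines $\mathcal F$. □

## 7. Dependence on the spread

We finally show that the spread cannot be removed from Theorem 1. The reason is that in a directed network one unit of flow can block arbitrarily many units of another commodity.

For an integer $r\ge24$, let $G_r$ be the following traditional acyclic network. It contains the path
$$s_1\to a_1\to b_1\to a_2\to b_2\to\cdots\to a_r\to b_r\to t_1$$
and the arcs $(s_2,a_i)$ and $(b_i,t_2)$ for all $i$. These arcs have unit capacity. There is also an arc $(s_4,t_1)$ of capacity $1/12$ from a new node $s_4$.

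Commodities 1 to 4 are $(s_1,t_1)$, $(s_2,t_2)$, $(s_1,t_2)$, and $(s_4,t_1)$. Then $\zeta=(1,r,1,1/12)$, and $\Lambda=\Theta(r)$ whether we keep all four commodities or only the first two. Commodity 1 crosses every arc $(a_i,b_i)$, and commodity 2 crosses at least one. Hence
$$d_1+d_2/r\le1\qquad\text{for all }d\in\mathcal R(G_r).\tag{13}$$

**Theorem 4.** *(a) Every $\frac12$-sparsifier of $G_r$ for commodities 1 to 4 has at least $r/168$ nodes, even if it uses arbitrary gains. (b) Every traditional $\frac12$-sparsifier of $G_r$ for commodities 1 and 2 alone has at least $r/168$ nodes.*

*Proof.* (a) Let the sparsifier have $n$ nodes and capacities $u$. Take one routing of one unit of commodity 1, and a separate routing of $r$ units of commodity 2. Decompose both as in Sect. 2.1.

Flow that originates at flow-generating cycles is valid for any commodity with the same sink. Commodities 4 and 3 thus show that such flow delivers at most $1/8$ to $t_1$ and at most $3/2$ to $t_2$. We keep only the flows on simple paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. This gives $f\le u$ delivering at least $7/8$, and $g\le u$ delivering at least $r-3/2$.

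Call an arc *contested* if $f(e)>g(e)/6$. Fix a node $v$, and let $F(v)$ be the amount of $f$ leaving it. The paths of $g$ that leave $v$ on a contested arc carry at most $6F(v)$ units out of $v$. Let $y_v$ be the amount that they deliver to $t_2$.

Cut off at $v$ the paths of $f$ that leave it. Their initial parts bring $F(v)$ units to $v$. This is enough to feed one sixth of the final parts of those paths of $g$. We obtain a flow of commodity 3 that is at most $\frac76u$ and delivers at least $y_v/6$. Hence $y_v/6\le\frac76\cdot\frac32$, that is, $y_v\le21/2$.

Delete from $g$ every path that uses a contested arc, and call the result $g'$. It delivers at least $r-3/2-21n/2$, and $f+g'\le\frac76u$. By (13),
$$\frac78+\frac{r-3/2-21n/2}{r}\le\frac76\cdot\frac32.$$
For $r\ge24$ this gives $n\ge r/168$.

(b) With unit gains we may take $f$ and $g$ to be sums of simple path flows of values $1$ and $r$. Then $F(v)\le1$, so $y_v\le6F(v)\le6$. The last paragraph of the proof of (a) applies unchanged. □
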